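# Sampling Markov Random Fields with Small Modified Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width $\gamma$ of a Markov Random Field (MRF) is the largest $\ell_1$ norm of the potentials at a variable. Bresler and Buhai showed that, in their learning guarantees, $\gamma$ can be replaced by a modified width $\gamma^*$, which measures only how biased one variable can become given the others. We ask whether the same replacement is possible in Dobrushin's high-temperature condition, which for MRFs of order $r$ reads $(r-1)\gamma<1$. Existing methods give rapid mixing only for $\gamma^*$ of order $1/r^2$. We prove that the Glauber dynamics on $n$ variables mixes in $O(n\log n)$ steps whenever $\gamma^*\le 1/(r+\ln r+O(1))$, with no bound on $\gamma$ or on the degrees. Conversely, for every $\theta>1/(r-2)$, sampling from MRFs with $\gamma^*\le\theta$ is intractable unless $\mathrm{NP}=\mathrm{RP}$. Hence the critical modified width is $(1+o(1))/r$. The proof uses an operator form of Bernstein's inequality in place of pointwise bounds on the Hessian.

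## 1 Introduction

### 1.1 Background

An MRF of order $r$ is a distribution $\mu(x)\propto e^{f(x)}$ on $\{-1,1\}^n$, where $f=\sum_S\hat f(S)\chi_S$ has degree at most $r$. The strength of its interactions is usually measured by the width
$$\gamma=\max_u\sum_{S\ni u}|\hat f(S)|.$$
This parameter governs the standard learning algorithms [15, 17]. It also gives the standard guarantee for sampling: if $(r-1)\gamma<1$, then Dobrushin's condition [11] holds and the Glauber dynamics mixes in $O(n\log n)$ steps.

In their work on Restricted Boltzmann Machines (RBMs), Bresler and Buhai [7, Appendix F] found that the MRF of the observed variables can be much wider than the RBM itself. They introduced a modified width, equal to
$$\gamma^*=\max_u\max_x|\partial_uf(x)|.$$
They proved that $\gamma^*$ is at most the width of the RBM, and that it can replace $\gamma$ in their structure learning guarantee and in that of [15]. It has a direct probabilistic meaning: $\gamma^*\le\theta$ exactly when every variable, given all the others, has mean at most $\tanh\theta$ in absolute value.

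The two widths agree for $r=2$, but for $r\ge3$ their ratio is unbounded. For example, if $Q$ is an $L\times L$ Hadamard matrix, then $f=\theta L^{-3/2}x_0\,y^TQz$ has $\gamma^*\le\theta$ and $\gamma\ge\theta\sqrt L$. This leads to our question:

> *Does the modified width also suffice in Dobrushin's condition?*

The closest known results control the Hessian of $f$ at every point. Path coupling [8] applies if $\sum_u|\partial_u\partial_vf(x)|$ is bounded by a constant less than $1$ for all $v$ and $x$. Following work on Ising models and spin glasses [12, 2], Anari, Jain, Koehler, Pham, and Vuong [3] proved an optimal spectral gap when $\max_x\|\nabla^2f(x)\|$ is below an absolute constant. An inequality of Filmus, Hatami, Keller, and Lifshitz [13] bounds both quantities by $(r-1)^2\gamma^*$. Together with path coupling, it gives rapid mixing for $\gamma^*<1/(r-1)^2$.

Criteria of this kind cannot go beyond order $1/r^2$. Let $f=nU(\frac1n\sum_ix_i)$, where $U'=\theta T_{r-1}$ and $T_{r-1}$ is the Chebyshev polynomial. Then $\gamma^*\le\theta$, while the Hessian at $(1,\dots,1)$ has norm tending to $(r-1)^2\theta$.

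### 1.2 Contributions

We show that the answer is yes, up to a factor $1+O(\ln r/r)$. If
$$\gamma^*\le\frac1{r+\ln r+O(1)},$$
then the Glauber dynamics has spectral gap $\Omega(1/n)$, even after arbitrary external fields are added (Theorem 5). For bounded fields we also obtain a log-Sobolev inequality and mixing in $O(n\log n)$ steps (Theorem 6). In this range the Hessian can have norm $(1-o(1))r$, and the width can grow polynomially in $n$.

Our second result is that the range is asymptotically the largest possible, for any algorithm (Theorem 10). Once $\gamma^*$ may exceed $1/(r-1)$ for even $r$, or $1/(r-2)$ for odd $r$, the Glauber dynamics can take exponential time, and sampling and approximate counting become intractable.

We do not determine the critical value exactly for any fixed $r\ge3$. Our bounds are explicit, and the positive result improves on path coupling for all $r\ge7$. For $r=100$, they place the critical value between $1/114$ and $1/99$, whereas path coupling reaches $1/9801$.

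### 1.3 Overview of structural result

Let $k=r-1$ be the degree of the local fields $\partial_uf$. A polynomial of degree $k$ that is bounded by $1$ on $[-1,1]$ can have derivative $k^2$ at the endpoints, but by Bernstein's inequality only $k$ at the center. Pointwise criteria pay the endpoint constant. Our structural result pays essentially the central one.

**Theorem 1** (Informal version of Theorem 4). *Suppose that each local field is bounded by $\theta$, has discrete gradient of $\ell_1$ norm at most $k^2\theta$, and has commutator of norm at most $2k\theta$ with the adjacency matrix of the cube. If $\theta\le(1-o(1))/k$, then $\mu$ satisfies a dimension-free Poincaré inequality.*

The commutator bound holds for every polynomial of degree $k$ bounded by $\theta$. We take this idea from the proof by Aaronson, Ben-David, Kothari, Rao, and Tal [1] that approximate degree bounds spectral sensitivity.

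We begin by differentiating the eigenvalue equation of the dynamics, as in the Bochner method [6]; see [20] for a recent application to spin glasses. For an eigenfunction $F$, this produces terms $(\partial_u\partial_vf)(\partial_vF)$. Taking absolute values would destroy the cancellations on which the commutator bound depends.

Two observations avoid this loss. First, because $\partial_vF$ is a gradient, multiplying by $\sin(s\,\partial_vF)$ amounts to combining two conjugations by diagonal unitaries, so it costs nothing. A triangle wave is an average of such sines, up to signs, and equals the identity on an interval. Second, we measure $\nabla F$ in $L^{k+1}$ instead of $L^2$. With such a large exponent, the terms in which $|\partial_vF|$ exceeds $|\partial_uF|$ by a factor more than about $1+\ln k/k$ are negligible. A triangle wave of amplitude just above $|\partial_uF|$ therefore captures everything that matters.

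## 2 Preliminaries and notation

We identify functions on $\{-1,1\}^n$ with multilinear polynomials and write $\chi_S(x)=\prod_{i\in S}x_i$. The point $x^v$ is $x$ with coordinate $v$ flipped, so $x_v\partial_vF(x)=\frac12(F(x)-F(x^v))$. For matrices, $\|\cdot\|$ is the operator norm. For $\phi\ge0$, let $\operatorname{Ent}\phi=\mathbb E[\phi\ln\phi]-\mathbb E\phi\ln\mathbb E\phi$.

**Definition 2.** *For $f:\{-1,1\}^n\to\mathbb R$ and $h\in\mathbb R^n$, let $\mu_{f,h}(x)\propto\exp(f(x)+h\cdot x)$. The* local fields *of $f$ are $p_u=\partial_uf$, and its* modified width *is $\gamma^*(f)=\max_u\|p_u\|_\infty$.*

The definition in [7] also maximizes over restrictions of $p_u$ to the monomials contained in a set $I$. Such a restriction is an average of values of $p_u$, so the two definitions agree. Fixing some variables increases neither the degree nor $\gamma^*$.

A step of the *Glauber dynamics* resamples a uniformly random coordinate given the others. Its spectral gap is at least $1/(Cn)$ exactly when $\operatorname{Var}F\le C\,\mathcal E(F)$ for all $F$, where
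$$\mathcal E(F)=\sum_v\mathbb E\operatorname{Var}(F\mid X_{[n]\setminus\{v\}})=\sum_v\mathbb E\big[\operatorname{sech}^2(p_v+h_v)\,(\partial_vF)^2\big].$$

Let $A$ be the adjacency matrix of the cube. For a function $p$, let $B(p)=\frac12[\operatorname{diag}(p),A]$. The entry of $B(p)$ at $(x,x^v)$ is $x_v\partial_vp(x)$, and all other entries vanish.

**Lemma 3** ([13], [1]). *If $p$ has degree at most $k$, then*
$$\max_x\sum_v|\partial_vp(x)|\le k^2\|p\|_\infty\qquad\text{and}\qquad\|B(p)\|\le k\|p\|_\infty.$$

*Proof.* The first bound is [13, Theorem 3.3]. For the second, $A\chi_S=(n-2|S|)\chi_S$, and multiplication by $p$ changes $|S|$ by at most $k$. Hence, for unit vectors $\Phi,\Phi'$, the function
$$t\mapsto\langle\Phi',e^{-itA/2}\operatorname{diag}(p)e^{itA/2}\Phi\rangle$$
is a trigonometric polynomial of degree at most $k$, bounded by $\|p\|_\infty$. Its derivative at $0$ is $i\langle\Phi',B(p)\Phi\rangle$. Bernstein's inequality bounds the modulus of this derivative by $k\|p\|_\infty$. ∎

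For an integer $k\ge1$, define the seminorm
$$\|f\|_{(k)}=\max_u\max\Big\{\|p_u\|_\infty,\ \frac{\|B(p_u)\|}{k},\ \frac1{k^2}\max_x\sum_v|\partial_vp_u(x)|\Big\}.$$
By Lemma 3, for every integer $j\ge1$,
$$\deg f\le jk+1\quad\Longrightarrow\quad\|f\|_{(k)}\le j^2\gamma^*(f).\tag{1}$$
Finally, let
$$K_k=2+k\,(2e^{2\pi}k)^{1/k}=k+\ln k+O(1).$$

## 3 Sampling Markov Random Fields with small modified width

The structural result is stated for the seminorm, with no assumption on the degree. We use this freedom in Appendix B to perturb $f$ by functions of unbounded degree.

**Theorem 4.** *Let $k\ge1$ and $\theta>0$ satisfy $K_k\sinh\theta<1$. If $\|f\|_{(k)}\le\theta$, then for every $h\in\mathbb R^n$ and every $F$, the measure $\mu_{f,h}$ satisfies*
$$\operatorname{Var}F\le\frac{e^\theta}{1-K_k\sinh\theta}\,\mathcal E(F).$$

The spectral gap of an MRF follows at once.

**Theorem 5.** *Let $r\ge2$ and $\theta>0$ satisfy $K_{r-1}\sinh\theta<1$. If $\deg f\le r$ and $\gamma^*(f)\le\theta$, then for every $h$ the Glauber dynamics for $\mu_{f,h}$ has spectral gap at least $e^{-\theta}(1-K_{r-1}\sinh\theta)/n$.*

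*Proof.* By (1) with $j=1$, we have $\|f\|_{(r-1)}\le\theta$. Apply Theorem 4. ∎

Since $\sinh\theta<\theta/(1-\theta)$ for $0<\theta<1$, the hypothesis holds for $\theta=1/(K_{r-1}+1)=1/(r+\ln r+O(1))$.

Theorem 6 strengthens the conclusion when the fields are bounded. It is proved in Appendix B.

**Theorem 6.** *In the setting of Theorem 5, suppose that $\|h\|_\infty\le h_0$. There is a constant $C=C(r,\theta,h_0)$ such that $\operatorname{Ent}(F^2)\le C\,\mathcal E(F)$ for all $F$. For $0<\epsilon\le1/2$, the Glauber dynamics from any starting point is within $\epsilon$ of $\mu_{f,h}$ in total variation after $Cn\ln(n/\epsilon)$ steps.*

The class is closed under fixing variables. The reduction from counting to sampling [16] therefore gives a fully polynomial randomized approximation scheme for the partition function $Z=\sum_xe^{f(x)}$.

## 4 Proof of structural result

This section deduces Theorem 4 from three lemmas, which are proved in Appendix A. Fix $f$, $h$, $k$, and $\theta$ as in the theorem. Write
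$$\tilde f=f+h\cdot x,\qquad\tilde p_v=p_v+h_v,\qquad\rho_v=\operatorname{sech}h_v,\qquad w_v=\exp(\tilde f|_{x_v=0}).$$
Since $|p_v|\le\theta$,
$$e^{-\theta}\le\rho_v\cosh\tilde p_v\le e^\theta.\tag{2}$$
We work with the operator
$$\mathcal LF=\sum_v\rho_v\,e^{-x_v\tilde p_v}\,x_v\partial_vF.$$
Because $e^{\tilde f}e^{-x_v\tilde p_v}=w_v$ does not depend on $x_v$, this operator is self-adjoint in $L^2(\mu_{f,h})$, and
$$\mathbb E[F\,\mathcal LF]=\sum_v\rho_v\,\mathbb E\big[\operatorname{sech}(\tilde p_v)(\partial_vF)^2\big]\le e^\theta\,\mathcal E(F).$$
It is therefore enough to prove that $\lambda\ge1-K_k\sinh\theta$ whenever $\mathcal LF=\lambda F$ with $F$ real and nonconstant. Fix such an $F$, and set
$$\varphi(t)=|t|^k\operatorname{sgn}t,\qquad W=\sum_u\rho_u\sum_{x_{[n]\setminus\{u\}}}w_u\,|\partial_uF|^{k+1}>0.$$

A *face* is an ordered pair $u\ne v$ together with an assignment of the other variables. On a face, write
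$$\tilde f=f_0+f_1x_u+f_2x_v+Hx_ux_v,\qquad F=F_0+ax_u+bx_v+cx_ux_v.$$
Then $H=\partial_vp_u$, so $|H|\le\theta$. The values of $\partial_uF$ on the face are $a_\pm=a\pm c$, and those of $\partial_vF$ are $b_\pm=b\pm c$. Define the nonnegative quantities
$$\kappa=\rho_u\rho_ve^{f_0},\qquad D_a=c\,(\varphi(a_+)-\varphi(a_-)),\qquad D_b=c\,(\varphi(b_+)-\varphi(b_-)).$$
Exchanging $u$ and $v$ preserves $\kappa$, $H$, and $c$, and exchanges $a$ and $b$.

Lemma 7 is the differentiated eigenvalue equation.

**Lemma 7.** *We have*
$$\lambda W\ge e^{-\theta}W+\sum_{\rm faces}\kappa\Big[D_a\cosh H-b\,\big(\varphi(a_+)+\varphi(a_-)\big)\sinh H\Big].$$

Lemma 8 lists operations that preserve the commutator bound. Let $\Lambda$ be the triangle wave of period $4$, with $\Lambda(t)=t$ on $[-1,1]$ and $\Lambda(t)=2-t$ on $[1,3]$.

**Lemma 8.** *Let $p$ and $G$ be real functions on a cube, with $\|p\|_\infty\le\theta$ and $\|B(p)\|\le k\theta$, and let $\rho_v\in[0,1]$. The matrix whose entry at $(x,x^v)$ is*
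$$\rho_v\,\sinh(\partial_vp(x))\,\Lambda(\partial_vG(x)),$$
*and whose other entries vanish, has norm at most $k\sinh\theta$.*

To apply Lemma 8, we approximate the last term in Lemma 7 by a superposition of quadratic forms, one for each amplitude $e^z$ of the triangle wave. Let $\delta=\ln(2k)/k$, and let
$$\eta(y)=\sqrt{k/\pi}\,\sin\big(k(y-\delta)/2\big)\quad\text{for }y\in[\delta,\delta+2\pi/k],$$
with $\eta=0$ elsewhere. Then $\int\eta^2=1$ and $\int(\eta')^2=k^2/4$. Put $\psi_z(t)=t^{k/2}\eta(z-\ln t)$ for $t>0$ and $\psi_z(t)=0$ for $t\le0$. Define
$$M=2\int_{\mathbb R}e^z\Lambda(be^{-z})\Big[\psi_z(a_+)\psi_z(a_-)-\psi_z(-a_+)\psi_z(-a_-)\Big]dz.$$

**Lemma 9.** *For all real $a$, $b$, and $c$,*
$$\big|b\,(\varphi(a_+)+\varphi(a_-))-M\big|\le e^\delta(k+4)D_a+D_b+k^{-2}|b_+b_-|^{(k+1)/2}.$$

*Proof of Theorem 4.* Insert Lemma 9 into Lemma 7, and exchange $u$ and $v$ in the terms that involve $D_b$ or $b_\pm$. This gives
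$$\lambda W\ge e^{-\theta}W+\Sigma_1-\Sigma_2-\Sigma_3,$$
where
$$\Sigma_1=\sum_{\rm faces}\kappa D_a\Big[\cosh H-\big(e^\delta(k+4)+1\big)|\sinh H|\Big],$$
$$\Sigma_2=\sum_{\rm faces}\kappa M\sinh H,\qquad\Sigma_3=k^{-2}\sum_{\rm faces}\kappa\,|\sinh H|\,|a_+a_-|^{(k+1)/2}.$$

We have $e^\delta(k+4)+1\le ke^{\delta+4/k}+1\le K_k$ and $K_k|\sinh H|<1$. Hence $\Sigma_1\ge0$.

For $\Sigma_2$, fix $u$, $z$, and a sign $s$. On the cube of the variables other than $u$, let
$$p=p_u,\qquad G=e^{-z}F|_{x_u=0},\qquad\Phi=\sqrt{w_u}\;\psi_z(s\,\partial_uF).$$
On a face $(u,v)$ we have $\partial_vG=be^{-z}$, and the two values of $w_u$ have geometric mean $e^{f_0}$. Evaluating the quadratic form of the matrix in Lemma 8 at $\Phi$ gives
$$\Big|\sum_{v\ne u}\ \sum_{x_{[n]\setminus\{u,v\}}}2\rho_ve^{f_0}\sinh(H)\,\Lambda(be^{-z})\,\psi_z(sa_+)\psi_z(sa_-)\Big|\le k\sinh\theta\sum_{x_{[n]\setminus\{u\}}}w_u\,\psi_z(s\,\partial_uF)^2.$$
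Multiply by $\rho_ue^z$, integrate over $z$, and sum over $s$ and $u$. Since
$$\sum_s\int e^z\psi_z(st)^2dz=|t|^{k+1}\int e^y\eta(y)^2dy\le e^{\delta+2\pi/k}|t|^{k+1},$$
we obtain $\Sigma_2\le ke^{\delta+2\pi/k}\sinh(\theta)\,W=(K_k-2)\sinh(\theta)\,W$.

For $\Sigma_3$, the inequality of arithmetic and geometric means gives
$$e^{f_0}|a_+a_-|^{(k+1)/2}\le\tfrac12\sum_{x_v}w_u|\partial_uF|^{k+1}.$$
Also $\rho_v\le1$, and at every point
$$\sum_v|\sinh\partial_vp_u|\le\frac{\sinh\theta}{\theta}\sum_v|\partial_vp_u|\le k^2\sinh\theta.$$
Hence $\Sigma_3\le\frac12\sinh(\theta)\,W$.

Finally, $e^{-\theta}\ge1-\sinh\theta$. Combining the bounds gives $\lambda\ge1-K_k\sinh\theta$. ∎

## 5 Sampling is hard above the threshold

Chebyshev polynomials of odd degree attain equality in Bernstein's inequality at the center. Used as the local field of a mean-field model, they give two stable phases as soon as the modified width exceeds the reciprocal of their degree. Arbitrarily weak couplings between such models then encode a maximum cut problem. Using two-phase gadgets in this way is standard [19], and mean-field gadgets were used for Ising models in [14]. Only the choice of gadget is specific to our setting. The proof is in Appendix C.

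**Theorem 10.** *Fix $r\ge2$, let $\ell$ be the largest odd integer with $\ell\le r-1$, and fix $\theta>1/\ell$. Consider the MRFs $\mu_{f,0}$ with $\deg f\le r$ and $\gamma^*(f)\le\theta$, given by their rational Fourier coefficients.*

1. *For some of them, the spectral gap of the Glauber dynamics is $e^{-\Omega(n)}$.*
2. *For some $c>0$, it is NP-hard to approximate $Z$ within a factor $e^{cn}$.*
3. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from all of them within total variation distance $1/2$.*

It remains open whether the critical value is exactly $1/(r-1)$ for even $r\ge4$.

## References

[1] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *STOC*, 2021.

[2] A. Adhikari, C. Brennecke, C. Xu, and H.-T. Yau. Spectral gap estimates for mixed $p$-spin models at high temperature. *Probability Theory and Related Fields*, 2024.

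[3] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. In *SODA*, 2024.

[4] P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

[5] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[6] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 2006.

[7] G. Bresler and R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. arXiv:2006.04166, 2020.

[8] R. Bubley and M. Dyer. Path coupling: A technique for proving rapid mixing in Markov chains. In *FOCS*, 1997.

[9] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. In *STOC*, 2021.

[10] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 1996.

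[11] R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory of Probability and Its Applications*, 1968.

[12] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.

[13] Y. Filmus, H. Hatami, N. Keller, and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics*, 2016. arXiv:1404.3396.

[14] A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. In *RANDOM*, 2024.

[15] L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In *NeurIPS*, 2017.

[16] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.

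[17] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[18] S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Communications in Mathematical Physics*, 1993.

[19] A. Sly and N. Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. In *FOCS*, 2012.

[20] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

## A Proofs of the lemmas for Theorem 4

### A.1 Proof of Lemma 7

Apply $\partial_u$ to $\mathcal LF=\lambda F$. The term $v=u$ of $\mathcal LF$ is $\rho_u(x_u\cosh\tilde p_u-\sinh\tilde p_u)\partial_uF$, and its derivative is $\rho_u\cosh(\tilde p_u)\,\partial_uF$.

On a face $(u,v)$, the term $v$ is
$$\rho_vx_ve^{-f_2x_v}(\cosh H-x_ux_v\sinh H)(b+cx_u).$$
Its coefficient of $x_u$, after reducing by $x_u^2=x_v^2=1$, is
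$$\rho_ve^{-f_2x_v}(x_vc\cosh H-b\sinh H).$$

Multiply the differentiated equation by $\rho_uw_u\varphi(\partial_uF)$, and sum over $u$ and over the variables other than $u$. The side containing $\lambda$ becomes $\lambda W$. By (2), the terms $v=u$ contribute at least $e^{-\theta}W$. On a face, $w_u=e^{f_0+f_2x_v}$ and $\partial_uF=a+cx_v$. Thus the face contributes
$$\kappa\sum_{x_v=\pm1}\varphi(a+cx_v)(x_vc\cosh H-b\sinh H),$$
which is the summand in the statement. ∎

### A.2 Proof of Lemma 8

The map $\mathcal A(X)=\frac12[\operatorname{diag}(p),X]$ satisfies $\|\mathcal A(X)\|\le\theta\|X\|$, and $\|\mathcal A(A)\|=\|B(p)\|\le k\theta$. Hence
$$X_1=\sum_{j\ge0}\frac{\mathcal A^{2j+1}(A)}{(2j+1)!}$$
has norm at most $k\sinh\theta$. Its entry at $(x,x^v)$ is $x_v\sinh(\partial_vp)$, and its other entries vanish.

For real $s$, let $V=\operatorname{diag}(e^{isG/2})$. The map $X\mapsto(VXV^*-V^*XV)/(2i)$ does not increase the norm, and it multiplies the entry at $(x,x^v)$ by $x_v\sin(s\,\partial_vG)$. As in the classical proof of Bernstein's inequality [5], we use the expansion
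$$\Lambda(t)=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi t}{2},$$
whose coefficients have absolute values summing to $1$. It follows that the matrix $X_2$ with entries $\sinh(\partial_vp)\Lambda(\partial_vG)$ has norm at most $k\sinh\theta$.

Finally, let $S$ contain each $v$ independently with probability $(1-\rho_v)/2$. The matrix in the statement is $\mathbb E[\operatorname{diag}(\chi_S)X_2\operatorname{diag}(\chi_S)]$, so its norm is at most $\|X_2\|$. ∎

### A.3 Proof of Lemma 9

Fix $a_\pm$, let $\alpha=\max(|a_+|,|a_-|)$, and regard $\Delta(b)=b(\varphi(a_+)+\varphi(a_-))-M$ as a function of $b$. We first show that
$$|\Delta(b)|\le e^\delta(k+4)D_a\qquad\text{when }|b|\le e^\delta\alpha.\tag{3}$$

If $a_+a_-\le0$, then $M=0$, $|c|\ge\alpha/2$, and $D_a=|c|(|a_+|^k+|a_-|^k)$. Hence $|\Delta(b)|\le2e^\delta D_a$.

Otherwise, by symmetry, assume that $a_+=\alpha$ and $a_-=\alpha e^{-2d}$ with $d\ge0$. Let $P=(a_+a_-)^{k/2}$. Wherever the integrand of $M$ is nonzero, we have $e^z\ge e^\delta\alpha\ge|b|$, and so $e^z\Lambda(be^{-z})=b$. Therefore
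$$\Delta(b)=2bP(\cosh kd-R),\qquad R=\int\eta(y)\eta(y+2d)\,dy.$$
We have
$$0\le1-R=\tfrac12\|\eta-\eta(\cdot+2d)\|_2^2\le2d^2\|\eta'\|_2^2=\tfrac12(kd)^2\le\cosh kd-1.$$
It follows that
$$0\le\cosh kd-R\le2(\cosh kd-1)=2\tanh(kd/2)\sinh kd\le\min(kd,2)\sinh kd.$$
On the other hand,
$$D_a=\alpha(1-e^{-2d})P\sinh kd\ge\frac{2d}{1+2d}\,\alpha P\sinh kd.$$
Since $(1+2d)\min(kd,2)\le(k+4)d$, this proves (3).

Now let $|b|>e^\delta\alpha$. At most one of the two products in $M$ is not identically zero, and its integral is at most $\alpha^k$ by Cauchy–Schwarz. Since $\Lambda$ is $1$-Lipschitz, $\Delta$ is $4\alpha^k$-Lipschitz. With $t=e^\delta\alpha/|b|\in[0,1)$, the bound (3) therefore increases by at most
$$4\alpha^k(|b|-e^\delta\alpha)=\frac2k\,t^k(1-t)\,|b|^{k+1}\le k^{-2}|b|^{k+1}.$$
Here we used $e^{\delta k}=2k$ and $t^k(1-t)\le1/(ek)$.

It remains to bound $|b|^q$, where $q=k+1$. By convexity,
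$$|b|^q\le\tfrac12\big(|b_+|^q+|b_-|^q\big)=|b_+b_-|^{q/2}+\tfrac12\big(|b_+|^{q/2}-|b_-|^{q/2}\big)^2.$$
By Cauchy–Schwarz,
$$\big(|b_+|^{q/2}-|b_-|^{q/2}\big)^2\le\frac{q^2}4(b_+-b_-)\int_{b_-}^{b_+}|y|^{k-1}dy=\frac{q^2}{2k}D_b\le2kD_b.$$
Thus $k^{-2}|b|^q\le k^{-2}|b_+b_-|^{q/2}+D_b$, which completes the proof. ∎

## B Proof of Theorem 6

We combine Theorem 4 with the martingale method of Lu and Yau [18], averaging over the set of fixed variables as in [9]. Let $k=r-1$. Constants $C$ depend only on $r$, $\theta$, and $h_0$, and may change between lines. Note that $\theta<1$, and that each variable takes each value with probability at least $1/C$ under any conditioning on other variables.

Fix $T\subseteq[n]$ and $x_T$, and let $\nu$ be the conditional law of the remaining variables, which we call free. Define functions of the free variables by
$$g_u=x_u\quad(u\notin T),\qquad g_u=e^{-2x_up_u}\quad(u\in T).$$

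**Lemma 11.** *For every $\phi>0$,*
$$\sum_{u\in[n]}\operatorname{Cov}_\nu(\phi,g_u)^2\le C\;\mathbb E_\nu\phi\;\operatorname{Ent}_\nu\phi.$$

*Proof.* For $a\in\mathbb R^n$, let $G=\sum_ua_ug_u$. Up to an additive constant,
$$G=\sum_{u\notin T}a_ux_u+\sum_{j\ge1}\frac{(-2)^j}{j!}G_j,\qquad G_j=\sum_{u\in T}a_u(x_up_u)^j.$$
At every point, the symmetric matrix $(|\partial_u\partial_vf|)_{u,v}$ has row sums at most $k^2$ by Lemma 3, and hence norm at most $k^2$. For a free variable $v$,
$$|\partial_vG_j|\le j\sum_u|a_u||\partial_u\partial_vf|\le jk^2\|a\|_\infty.$$
Since $\deg G_j\le jk$, (1) gives $\|G_j\|_{(k)}\le j^3k^2\|a\|_\infty$. Summing the series gives $\|G\|_{(k)}\le C\|a\|_\infty$. Moreover,
$$|\partial_vG|\le|a_v|+2e^2\sum_u|a_u||\partial_u\partial_vf|,$$
so $\sum_{v\notin T}(\partial_vG)^2\le C\|a\|_2^2$ at every point.

Choose $\theta'>\theta$ with $K_k\sinh\theta'<1$. If $\|a\|_\infty$ is below a small constant, then $\|f(x_T,\cdot)+tG\|_{(k)}\le\theta'$ for all $t\in[0,1]$. By Theorem 4, the variance of $G$ under the measure proportional to $e^{tG}\nu$ is at most $C\|a\|_2^2$. This variance is the second derivative of $\ln\mathbb E_\nu e^{tG}$, so
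$$\ln\mathbb E_\nu e^{G-\mathbb E_\nu G}\le C\|a\|_2^2.$$

Normalize $\mathbb E_\nu\phi=1$, and let $\Gamma_u=\operatorname{Cov}_\nu(\phi,g_u)$, so that $|\Gamma_u|\le2e^2$. Take $a=\tau\Gamma$ for a small constant $\tau>0$. The variational formula for entropy gives
$$\tau\|\Gamma\|_2^2=\mathbb E_\nu[\phi(G-\mathbb E_\nu G)]\le\operatorname{Ent}_\nu\phi+C\tau^2\|\Gamma\|_2^2.$$
The lemma follows when $C\tau\le1/2$. ∎

*Proof of Theorem 6.* We may assume that $F>0$. Let
$$\phi=F^2,\qquad\phi_T=\mathbb E[\phi\mid X_T],\qquad\mathcal H_T=\mathbb E\operatorname{Ent}(\phi\mid X_T).$$
For $u\in T$, the chain rule gives $\mathcal H_{T\setminus\{u\}}-\mathcal H_T=\mathbb E\operatorname{Ent}(\phi_T\mid X_{T\setminus\{u\}})$. We bound such increments in two ways.

First let $u\notin T$. Entropy is at most variance divided by mean, so
$$\operatorname{Ent}_\nu\big(\mathbb E_\nu[\phi\mid X_u]\big)\le\frac{\operatorname{Cov}_\nu(\phi,X_u)^2}{\operatorname{Var}_\nu(X_u)\,\mathbb E_\nu\phi}.$$
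Summing over $u$, applying Lemma 11, and averaging over $x_T$ gives
$$\sum_{u\notin T}(\mathcal H_T-\mathcal H_{T\cup\{u\}})\le C\,\mathcal H_T.\tag{4}$$

Next let $u\in T$. The log-Sobolev inequality on two points gives
$$\mathcal H_{T\setminus\{u\}}-\mathcal H_T\le C\,\mathbb E\Big(\sqrt{\phi_T(X^u)}-\sqrt{\phi_T(X)}\Big)^2.$$
Flipping $x_u$ changes the law of the free variables from $\nu$ to $\nu_u=g_u\nu/\mathbb E_\nu g_u$, and $\nu_u\le e^4\nu$. By the triangle inequality in $L^2(\nu_u)$, with $F$ evaluated at the unflipped $x_T$,
$$\Big|\sqrt{\phi_T(x^u)}-\sqrt{\phi_T(x)}\Big|\le2\|\partial_uF\|_{L^2(\nu_u)}+\Big|\sqrt{\mathbb E_{\nu_u}\phi}-\sqrt{\mathbb E_\nu\phi}\Big|.$$
The square of the last term is at most
$$\frac{(\mathbb E_{\nu_u}\phi-\mathbb E_\nu\phi)^2}{\mathbb E_\nu\phi}\le\frac{e^4\operatorname{Cov}_\nu(\phi,g_u)^2}{\mathbb E_\nu\phi}.$$
Lemma 11 now gives
$$\sum_{u\in T}(\mathcal H_{T\setminus\{u\}}-\mathcal H_T)\le C\sum_{u\in T}\mathbb E(\partial_uF)^2+C\,\mathcal H_T.\tag{5}$$

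Let $E_j$ be the average of $\mathcal H_T$ over sets of size $j$, so that $E_0=\operatorname{Ent}\phi$ and $E_n=0$. Let $m=\lfloor n/2\rfloor$. Since $\sum_u\mathbb E(\partial_uF)^2\le C\mathcal E(F)$, averaging (4) and (5) gives a constant $C_1$ such that
$$E_{j+1}\ge\Big(1-\frac{C_1}n\Big)E_j\quad(j<m),\qquad E_{j-1}\le\Big(1+\frac{C_1}n\Big)E_j+\frac{C_1}n\,\mathcal E(F)\quad(j>m).$$
For $n\ge2C_1$, these imply
$$E_0\le e^{C_1}E_m\le C_1e^{2C_1}\mathcal E(F).$$
For $n<2C_1$, the measure is within a constant factor of the uniform measure, and the inequality follows by comparison.

Thus the Glauber dynamics has log-Sobolev constant at least $1/(Cn)$. A reversible chain with nonnegative eigenvalues and log-Sobolev constant $\alpha$ mixes in $O(\alpha^{-1}(\ln\ln(1/\mu_{\min})+\ln(1/\epsilon)))$ steps [10]. The Glauber dynamics is an average of orthogonal projections, and $\mu_{\min}\ge e^{-Cn}$, so the mixing bound follows. ∎

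## C Proof of Theorem 10

### C.1 A model with two phases

Fix a rational $\theta_0\in(1/\ell,\theta)$. Let $U$ be the even polynomial of degree $\ell+1\le r$ with
$$U(0)=0,\qquad U'=(-1)^{(\ell-1)/2}\theta_0T_\ell.$$
Then $|U'|\le\theta_0$ on $[-1,1]$ and $U''(0)=\ell\theta_0>1$. For a block of $L$ variables with average $m$, the function $LU(m)$ has degree at most $r$. By the mean value theorem, its modified width is at most $\theta_0$.

On $[-1,1]$, define
$$\Psi(m)=U(m)-\tfrac{1+m}2\ln\tfrac{1+m}2-\tfrac{1-m}2\ln\tfrac{1-m}2.$$
By the usual bounds on binomial coefficients, the sum of $e^{LU(m)}$ over configurations with a given attainable average $m$ lies between $e^{L\Psi(m)}/(L+1)$ and $e^{L\Psi(m)}$. The function $\Psi$ is even and $\Psi''(0)>0$. Hence its maximum $\Psi^*$ exceeds $\Psi(0)$, and its largest maximizer $m^*$ is positive.

For part 1, take a single block with $L=n$. The event $|m|\le2/n$ has probability $e^{-\Omega(n)}$. The indicator of $m>0$ has variance tending to $1/4$, and all its derivatives vanish outside this event. The spectral gap is therefore $e^{-\Omega(n)}$.

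### C.2 Reduction from maximum cut

For a $3$-regular graph on $[N]$, let $Q(y)=-\sum_{ij\text{ edge}}y_iy_j$, and let $\mathrm{OPT}$ be the maximum of $Q$ on $[-1,1]^N$. It is attained at a vertex $y^*\in\{-1,1\}^N$, and $0\le\mathrm{OPT}\le3N/2$. By [4], there is a constant $\xi>0$ such that, given the graph and a number $t$, it is NP-hard to distinguish $\mathrm{OPT}\ge t+\xi N$ from $\mathrm{OPT}\le t$.

Choose a rational $\bar m>m^*$ with $\frac32(1-(m^*/\bar m)^2)<\xi/10$. Choose a rational $\epsilon>0$ such that $\theta_0+3\epsilon\le\theta$ and such that $\Psi(m)\le\Psi^*-3\epsilon$ whenever $\bar m<|m|\le1$. Let $\tau=\epsilon\bar m^2$.

Give each vertex $i$ a block of $L$ variables with average $m_i$, where $L$ is a large constant, so that $n=LN$. Set
$$f=L\sum_iU(m_i)+\epsilon L\,Q(m).$$
Then $\deg f\le r$ and $\gamma^*(f)\le\theta_0+3\epsilon\le\theta$. With $\Theta(m)=\sum_i\Psi(m_i)+\epsilon Q(m)$, the total weight of an attainable vector $m$ lies between $(L+1)^{-N}e^{L\Theta(m)}$ and $e^{L\Theta(m)}$. We take $L$ large enough that $\ln(L+1)\le L\tau\xi/10$.

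Let $m_L$ be an attainable average nearest to $m^*$. As $L\to\infty$, we have $m_L\to m^*$. Thus, for $L$ large independently of the graph,
$$\Theta(m_Ly^*)\ge N\Psi^*+\tau(\mathrm{OPT}-\xi N/10).$$
It follows that
$$\ln Z\ge L\big[N\Psi^*+\tau(\mathrm{OPT}-\xi N/5)\big].\tag{6}$$

For the upper bound, define $y(m)\in[-1,1]^N$ by $y_i=m_i/\bar m$ if $|m_i|\le\bar m$, and $y_i=0$ otherwise. Setting one coordinate to zero changes $\epsilon Q$ by at most $3\epsilon$. By the choice of $\epsilon$, we get $\Theta(m)\le N\Psi^*+\tau Q(y(m))$. Hence, for every $s$,
$$\ln\sum_{x:\ Q(y(m))\le s}e^{f(x)}\le L\big[N\Psi^*+\tau(s+\xi N/10)\big].\tag{7}$$

If $\mathrm{OPT}\le t$, then (7) with $s=t$ is an upper bound on $\ln Z$. If $\mathrm{OPT}\ge t+\xi N$, then (6) exceeds that bound by at least $0.7\,\tau\xi n$. This proves part 2.

In the second case, (6) and (7) also show that a sample satisfies $Q(y(m))>t$ with probability at least $1-e^{-0.7\tau\xi n}$. In the first case, no configuration does. A sampler with total variation error $1/2$ would therefore distinguish the cases with one-sided error. This proves part 3. ∎
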